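# A Short Proof of the Separation Rate of the MMD Aggregated Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

MMDAgg is the kernel two-sample test of Schrab, Kim, Albert, Laurent, Guedj and Gretton (2023). Their main theorem bounds its uniform separation rate over Sobolev balls by the best trade-off available in a weighted collection of bandwidths. We give a short, self-contained proof of this theorem. It covers the test as implemented, including both batches of simulated statistics and the bisection search, and it treats permutations and the wild bootstrap together. No quantile is estimated and no concentration theorem is imported. The data-dependent level correction is handled by counting ranks. The argument also needs fewer simulations: their number is linear, rather than quadratic, in the inverse level and the inverse weights.

## 1 Introduction

A two-sample test decides whether two independent samples were drawn from one distribution. Tests based on the Maximum Mean Discrepancy (MMD; Gretton et al., 2012) need a kernel bandwidth, and the best bandwidth depends on the unknown smoothness of the alternative. MMDAgg (Schrab et al., 2023) runs one test for each bandwidth in a collection. A first batch of simulated statistics sets the thresholds, and a second batch corrects the levels for multiplicity.

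The main theorem on MMDAgg is Theorem 9 of that paper. Its proof bounds the variances of two estimators, compares simulated and exact quantiles, and bounds the exact quantiles with two different concentration theorems. It then derives a rate for single tests and analyses the level correction.

**Our contributions.** We prove the same bound from three short lemmas.

- A counting argument reduces the whole Monte Carlo procedure to one exact $p$-value (Lemma 1). It holds for fixed data and arbitrary statistics, with ties allowed. This is the main new step.
- Both estimators are averages of one paired statistic. Hence one tail bound (Lemma 2) and one moment computation (Lemma 3) serve both resampling procedures.
- The resulting theorem (Theorem 4) has the conclusion of the original under weaker hypotheses on the kernel and on the numbers of simulations.

The tools are the inequalities of Markov, Jensen, Cauchy–Schwarz and Young, Plancherel's identity, and a Gaussian integral.

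We also deduce the adaptive rate (Corollary 5). Two companion statements of Schrab et al. (2023), their Proposition 8 and Corollary 10, need adjustments concerning the numbers of simulations. We explain these in Section 3.6, which is not used in the proof of the theorem.

**Related Works.** Aggregated kernel tests were developed by Fromont et al. (2013) and Albert et al. (2022). Our tail bound uses the pairing device of Kim et al. (2022) and the Gaussian comparison of Hanson and Wright (1971). Section 4 gives full attributions and compares our proof with earlier ones.

**Outline.** Section 2 fixes the setting. Section 3 defines the test and states the results. Section 4 discusses the literature and Section 5 concludes. The proofs are in the appendices.

## 2 Background

**Two-sample problem.** We observe independent variables $X_1,\dots,X_m$ with density $p$ and $Y_1,\dots,Y_n$ with density $q$ on $\mathbb R^d$. The null hypothesis is $p=q$. We write
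$$N=m+n,\qquad U=(X_1,\dots,X_m,Y_1,\dots,Y_n),\qquad \psi=p-q.$$

### 2.1 Hypothesis testing

A test $\Delta$ takes the value $1$ when it rejects and $0$ otherwise. With $\widehat f(\xi)=\int f(x)e^{-ix^\top\xi}\,dx$, the Sobolev ball is
$$\mathcal S_d^s(R)=\Big\{f\in L^1\cap L^2:\ \int\|\xi\|_2^{2s}|\widehat f(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.$$
The *uniform separation rate* $\rho(\Delta,\mathcal S_d^s(R),\beta,M)$ is the infimum of the $\tilde\rho>0$ such that $\mathbb P(\Delta=0)\le\beta$ whenever
$$\max(\|p\|_\infty,\|q\|_\infty)\le M,\qquad \psi\in\mathcal S_d^s(R) \tag{1}$$
and $\|\psi\|_2>\tilde\rho$. The minimax rate has order $N^{-2s/(4s+d)}$ (see Schrab et al., 2023, Section 2.1). We use this fact only to interpret Corollary 5.

### 2.2 Maximum Mean Discrepancy

For a symmetric kernel $k$, the usual unbiased estimator of the squared MMD is
$$\widehat{\mathrm{MMD}}^2(U)=\frac{\sum_{i\ne j}k(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(X_i,Y_j)}{mn}.$$
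For $m\le n$ and $z=(z_1,\dots,z_N)$, the *paired* estimator is
$$Q(z)=\frac1{m(m-1)}\sum_{1\le i\ne j\le m}h_{ij}(z),$$
where
$$h_{ij}(z)=k(z_i,z_j)+k(z_{m+i},z_{m+j})-k(z_i,z_{m+j})-k(z_{m+i},z_j).$$

## 3 Construction of tests and bounds

### 3.1 Assumptions and notation

Like Schrab et al. (2023), we assume $2\le m\le n\le C_0m$. Fix an even function $\varphi:\mathbb R^d\to\mathbb R$ in $L^1\cap L^2$ with $\int\varphi=1$. For $\lambda\in(0,\infty)^d$, let
$$\varphi_\lambda(x)=\frac{\varphi(x_1/\lambda_1,\dots,x_d/\lambda_d)}{\lambda_1\cdots\lambda_d},\qquad k_\lambda(x,y)=\varphi_\lambda(x-y),\qquad \delta_\lambda=\frac1{N\sqrt{\lambda_1\cdots\lambda_d}}.$$
This includes their products of one-dimensional characteristic kernels. As in their paper, constants may depend on $\varphi$ and $C_0$ without mention.

Let $\Lambda$ be a finite set of bandwidths with $\lambda_1\cdots\lambda_d\le1$. It carries weights $w_\lambda>0$ with $\sum_\lambda w_\lambda\le1$.

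### 3.2 Permutations and wild bootstrap

For a permutation $\sigma$, write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(N)})$, so that $(z_\sigma)_\tau=z_{\sigma\tau}$. For $\epsilon\in\{-1,1\}^m$, let $\tau_\epsilon$ exchange $i$ and $m+i$ whenever $\epsilon_i=-1$. Exchanging $z_i$ and $z_{m+i}$ changes the sign of $h_{ij}$, so
$$Q(z_{\tau_\epsilon})=\frac1{m(m-1)}\sum_{i\ne j}\epsilon_i\epsilon_jh_{ij}(z). \tag{2}$$

Each of the two procedures therefore evaluates a statistic $T$ at $U_\sigma$, with $\sigma$ uniform on a group $\mathcal G$ that contains every $\tau_\epsilon$.

- **Wild bootstrap** ($m=n$). Here $T=Q$ and $\mathcal G=\{\tau_\epsilon\}$. Let $\eta$ be the identity.
- **Permutations.** Here $T=\widehat{\mathrm{MMD}}^2$ and $\mathcal G$ is the symmetric group. Let $\eta$ be a uniform permutation of the last $n$ indices.

In both cases $\eta\in\mathcal G$, the sample $U_\eta$ has the law of $U$, and
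$$T(z)=\mathbb E_\eta\,Q(z_\eta). \tag{3}$$
For permutations, (3) holds because averaging over $\eta$ turns $k(Y_i,Y_j)$ into the mean over all pairs of distinct indices, and turns $k(X_i,Y_j)$ into $n^{-1}\sum_lk(X_i,Y_l)$.

### 3.3 The MMDAgg test

Let $\sigma_0$ be the identity. Draw $\sigma_1,\dots,\sigma_{B_1+B_2}$ uniformly from $\mathcal G$, independently of each other and of $U$. Let $T_\lambda^b=T(U_{\sigma_b})$, computed with $k_\lambda$. The two batches are
$$J_1=\{1,\dots,B_1\},\qquad J_2=\{B_1+1,\dots,B_1+B_2\}.$$

Let $u_{\max}=\min_\lambda w_\lambda^{-1}$. We say that an index $c\in\{0\}\cup J_2$ is *flagged at* $u\in[0,u_{\max})$ if, for some $\lambda\in\Lambda$,
$$\#\{0\le b\le B_1:\ T_\lambda^b\ge T_\lambda^c\}\le uw_\lambda(B_1+1). \tag{4}$$
Let $P_u$ be the proportion of $J_2$ that is flagged at $u$.

Starting from $[0,u_{\max}]$, perform $B_3$ bisection steps. At each step the midpoint $u$ becomes the lower endpoint if $P_u\le\alpha$, and the upper endpoint otherwise. Let $\widehat u$ be the final lower endpoint. The test is
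$$\Delta=\mathbf 1\{0\text{ is flagged at }\widehat u\}.$$

This is exactly Algorithm 1 of Schrab et al. (2023). Indeed, (4) says that $T_\lambda^c$ strictly exceeds the $\lceil(B_1+1)(1-uw_\lambda)\rceil$-th smallest of $T_\lambda^0,\dots,T_\lambda^{B_1}$.

In Sections 3.4 and 3.5 we take $\alpha\in(0,e^{-1})$ and $\beta\in(0,1)$, and we use the conditions
$$B_1\ge\frac{12}\alpha\ln\Big(\frac8\beta\Big)\max_\lambda w_\lambda^{-1},\qquad B_2\ge\frac{16}\alpha\ln\Big(\frac2\beta\Big),\qquad B_3\ge\log_2\Big(\frac{4u_{\max}}\alpha\Big). \tag{5}$$

### 3.4 Controlling the power of MMDAgg

Let $\gamma_\lambda=\mathbb P(T_\lambda^1\ge T_\lambda^0\mid U)$ be the exact $p$-value at bandwidth $\lambda$. The first lemma shows that one small exact $p$-value is enough.

**Lemma 1** (proof in Appendix A.1). *Under (5), for every value of $U$ and every $\lambda\in\Lambda$,*
$$\mathbb P(\Delta=0\mid U)\le\frac\beta2+\frac{12\gamma_\lambda}{\alpha w_\lambda}.$$

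The exact $p$-value is small once $T_\lambda^0$ is large compared with
$$V_\lambda=\frac8{m(m-1)}\Big(\sum_{1\le a\ne b\le N}k_\lambda(U_a,U_b)^2\Big)^{1/2}.$$

**Lemma 2** (proof in Appendix A.2). *For every value of $U$ and every $x>0$,*
$$\mathbb P(T_\lambda^1>xV_\lambda\mid U)\le2e^{-x}.$$

The distribution of the data enters only through three moments.

**Lemma 3** (proof in Appendix A.3). *There is $C_1=C_1(M,d,s,R)\ge1$ such that, under (1) and for every $\lambda\in\Lambda$,*
$$\mathbb ET_\lambda^0\ge\tfrac12\|\psi\|_2^2-C_1\sum_{i=1}^d\lambda_i^{2s},\qquad \operatorname{var}T_\lambda^0\le C_1\big(\delta_\lambda\|\psi\|_2^2+\delta_\lambda^2\big),\qquad \mathbb EV_\lambda^2\le C_1\delta_\lambda^2.$$

### 3.5 Uniform separation rate of MMDAgg over Sobolev balls

**Theorem 4** (proof in Appendix A.4). *Let $s,R,M>0$ and assume (5). With either permutations or the wild bootstrap,*
$$\rho\big(\Delta,\mathcal S_d^s(R),\beta,M\big)^2\le C_2(M,d,s,R,\beta)\,\min_{\lambda\in\Lambda}\Bigg(\sum_{i=1}^d\lambda_i^{2s}+\frac{\ln(1/\alpha)+\ln(1/w_\lambda)}{(m+n)\sqrt{\lambda_1\cdots\lambda_d}}\Bigg).$$

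Theorem 9 of Schrab et al. (2023) has this conclusion and the same condition on $B_3$. It assumes
$$B_1\ge\frac{12}{\alpha^2}\Big(\ln\frac8\beta+\alpha(1-\alpha)\Big)\max_\lambda w_\lambda^{-2},\qquad B_2\ge\frac8{\alpha^2}\ln\frac2\beta.$$
These conditions imply (5), since $\alpha<1/2$ and $w_\lambda\le1$. Theorem 4 therefore contains their theorem.

A dyadic collection gives the minimax rate up to an iterated logarithm, without knowledge of $s$ or $R$.

**Corollary 5** (proof in Appendix A.5). *Let $N>15$ and $L=\lceil\frac2d\log_2(N/\ln\ln N)\rceil$. Use the bandwidths $(2^{-\ell},\dots,2^{-\ell})$ with weights $6/(\pi^2\ell^2)$, for $1\le\ell\le L$. Suppose that*
$$B_1\ge\frac{2\pi^2L^2}\alpha\ln\frac8\beta,\qquad B_2\ge\frac{16}\alpha\ln\frac2\beta,\qquad B_3\ge\log_2\frac{2\pi^2}{3\alpha}.$$
*Then, for all $s,R,M>0$,*
$$\rho\big(\Delta,\mathcal S_d^s(R),\beta,M\big)\le C_3(M,d,s,R,\alpha,\beta)\Big(\frac N{\ln\ln N}\Big)^{-2s/(4s+d)}.$$

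### 3.6 Level and numbers of simulations

For completeness we record the level of the test.

**Proposition 6** (proof in Appendix B.1). *If $p=q$, then for all $B_1,B_2,B_3\ge1$,*
$$\mathbb P(\Delta=1)\le\frac{\lfloor\alpha B_2\rfloor+1}{B_2+1}.$$

This bound equals $\alpha$ when $\alpha(B_2+1)$ is an integer, and it is always below $\alpha+1/(B_2+1)$. Proposition 8 of Schrab et al. (2023) states level $\alpha$ for every $B_2$. The remark at the end of Appendix B.2 shows that this can fail for $B_2=1$.

Their Corollary 10 states the rate of Corollary 5 with a lower bound on $B_1$ that does not depend on $N$. It is deduced from their Theorem 9, whose hypothesis requires $B_1$ of order $L^4$ for these weights. Corollary 5 needs only order $L^2$. Some growth is unavoidable.

**Proposition 7** (proof in Appendix B.2). *Let $d=1$, $m=n$, $\alpha<e^{-1}$ and $\beta<1/2$. Use the Gaussian kernel, the wild bootstrap and the weighted collection of Corollary 5. Keep $B_1\ge1$, $B_2\ge8$ and $B_3\ge1$ fixed. Then there is $c>0$ such that $\rho(\Delta,\mathcal S_1^1(1),\beta,1)\ge c/\ln n$ for all large $n$.*

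## 4 Related work

The only earlier proof of the full theorem that we know is that of Schrab et al. (2023, Appendices E.2–E.6 and E.9). The two arguments compare as follows.

| Step | Schrab et al. (2023) | Here |
|---|---|---|
| Simulated thresholds | Dvoretzky–Kiefer–Wolfowitz inequality | Markov's inequality |
| Level correction | Hoeffding's inequality and the level of single tests | Counting ranks |
| Resampling tail | Two imported inequalities, from Kim et al. (2022) and de la Peña and Giné (1999) | One Gaussian integral |
| Variance | One-sample and two-sample $U$-statistic bounds | One covariance count and (3) |
| Bias | Estimate of $\lVert\psi-\psi*\varphi_\lambda\rVert_2$ and absorption of the variance | Pointwise lower bound on $\widehat\varphi$ |

Lemma 1 also supplies a step missing from their Appendix E.9. There, Hoeffding's inequality controls $P_u$ around its mean conditional on the data and the first batch, but the argument continues with the unconditional mean. Our count includes the fluctuations of both batches.

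Later work simplifies parts of this analysis or treats other tests. Schrab (2025) surveys the rates with proof sketches. Domingo-Enrich et al. (2025) obtain power for single tests with order $1/\alpha$ permutations. Their finite-variance bound is polynomial in $1/\alpha$, so it does not give the term $\ln(1/w_\lambda)$. Hagrass and Sriperumbudur (2026) recover the single-bandwidth rate from a theory of spectral regularisation, using a lower bound on the kernel's Fourier transform at low frequencies. They adapt by a Bonferroni correction, for large $N$. English et al. (2026) aggregate a different statistic using one batch, for compactly supported densities and $s>3d/4$, and obtain a smaller iterated logarithmic factor. Neither of the last two tests uses the level correction of MMDAgg.

Several of our ingredients are known.

- Identity (2) is Proposition 11 of Schrab et al. (2023).
- Writing a $U$-statistic as an average and applying Jensen's inequality goes back to Hoeffding (1963). Kim et al. (2022, Theorem 6.1) combine this with random swaps, and Lemma 2 is a form of their bound.
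- The Gaussian comparison in Appendix A.2 is that of Hanson and Wright (1971). The variance formula in Appendix A.3 is due to Hoeffding (1948).
- Markov's inequality for the number of exceedances appears in English et al. (2026), among others.
- The rank argument for one index, used in Proposition 6, is standard (Romano and Wolf, 2005; Hemerik and Goeman, 2018).

Lemma 1 applies the rank argument to several indices at once. It draws on double-sample symmetrisation (Vapnik and Chervonenkis, 1971) and on tail bounds by factorial moments (Schmidt et al., 1995). We have not seen it used for the level correction of an aggregated test.

## 5 Conclusion and future work

The separation rate of MMDAgg follows from a rank count, a Gaussian integral and three moments. Lemma 1 uses only that the simulated vectors of statistics are i.i.d. given the data. It therefore applies to any test aggregated by the same algorithm, and may shorten the analysis of aggregated independence and goodness-of-fit tests. We have not determined the smallest growth of $B_1$ for which Corollary 5 holds.

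## Overview of Appendices

Appendices A.1–A.4 prove the main theorem, and Appendix A.5 deduces the adaptive rate. Appendix B proves the two statements of Section 3.6.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

We use two elementary facts.

**(a)** Given finitely many reals $t_i$ and $y\ge0$, at most $y$ indices $i$ satisfy $\#\{j:t_j\ge t_i\}\le y$. Indeed, among such indices, the one with the smallest $t_i$ counts all of them.

**(b)** Let $H$ be a random subset of a finite set $I$, with law invariant under permutations of $I$. Given its size, $H$ is uniform. So for any fixed $F\subseteq I$ of size $r$,
$$\mathbb P(F\subseteq H)=\mathbb E\prod_{j=0}^{r-1}\frac{|H|-j}{|I|-j}.$$

Condition on $U$ throughout. The vectors $(T_\lambda^b)_{\lambda\in\Lambda}$, for $b\ge1$, are then i.i.d.

**Step 1: bisection.** The search tries $u_{\max}/2,\ u_{\max}/4,\dots$ until it first accepts a midpoint, and its lower endpoint never decreases. Since $u_{\max}\ge1$ and $2^{-B_3}u_{\max}\le\alpha/4$, one of the first $B_3$ terms of this sequence lies in $(\alpha/8,\alpha/4]$. Call it $u$. Then $P_u\le\alpha$ implies $\widehat u\ge u$.

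**Step 2: counting.** Let $r=\lceil\ln(2/\beta)\rceil\le\ln(8/\beta)$. Since $|\Lambda|\le\max_\lambda w_\lambda^{-1}$, condition (5) gives
$$r|\Lambda|\le\alpha B_1/12,\qquad r-1\le\alpha B_2/16.$$
Fix $F\subseteq J_2$ of size $r$. Let $\theta$ be the probability that every index of $F$ is flagged at $u$. We bound $\theta$ from both sides.

For the lower bound, apply (b) to the flagged subset of $J_2$. When $P_u>\alpha$, each factor in (b) is at least $\alpha-(r-1)/B_2$. Hence
$$\theta\ge(15\alpha/16)^r\,\mathbb P(P_u>\alpha).$$

For the upper bound, let $I=J_1\cup F$. Let $H$ be the set of $i\in I$ such that, for some $\lambda\in\Lambda$,
$$\#\{j\in I:\ T_\lambda^j\ge T_\lambda^i\}\le uw_\lambda(B_1+1)+r.$$
By (4), every flagged index of $F$ lies in $H$. By (a), applied to each $\lambda$,
$$|H|\le u(B_1+1)+r|\Lambda|\le\alpha|I|/3.$$
The definition of $H$ treats all indices of $I$ alike, so (b) gives $\theta\le(\alpha/3)^r$. Comparing the two bounds,
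$$\mathbb P(P_u>\alpha)\le(16/45)^r\le e^{-r}\le\beta/2.$$

**Step 3: the observed statistic.** Fix $\lambda$ and let $Z=\#\{b\in J_1:T_\lambda^b\ge T_\lambda^0\}$, which has mean $B_1\gamma_\lambda$. If $P_u\le\alpha$ and $\Delta=0$, then Step 1 gives
$$\frac{1+Z}{B_1+1}>\widehat uw_\lambda>\frac{\alpha w_\lambda}8.$$
By (5) and $\ln8>2$, we have $1/(B_1+1)\le\alpha w_\lambda/24$. Therefore $Z/(B_1+1)>\alpha w_\lambda/12$. By Markov's inequality, this event has probability at most $12\gamma_\lambda/(\alpha w_\lambda)$. Adding the bound of Step 2 completes the proof. ∎

### A.2 Proof of Lemma 2

Fix $U$ and drop the subscript $\lambda$. If $V=0$, then $T^1=0$ and the claim holds. Assume $V>0$.

Let $\sigma$ be uniform on $\mathcal G$ and let $\epsilon$ be uniform on $\{-1,1\}^m$, with $\sigma,\epsilon,\eta$ independent. Both $\sigma\eta$ and $\sigma\tau_\epsilon$ are uniform on $\mathcal G$. By (3), Jensen's inequality and (2),
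$$\mathbb Ee^{T(U_\sigma)/V}\le\mathbb Ee^{Q(U_{\sigma\eta})/V}=\mathbb Ee^{Q(U_{\sigma\tau_\epsilon})/V}=\mathbb E\exp\Big(\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j\Big),$$
where $a_{ij}=h_{ij}(U_\sigma)/(m(m-1)V)$. Each $h_{ij}$ has four terms, and no ordered pair of sample indices occurs twice as $(i,j)$ varies. By Cauchy–Schwarz,
$$\sum_{i\ne j}h_{ij}(U_\sigma)^2\le4\sum_{a\ne b}k(U_a,U_b)^2,\qquad\text{so}\qquad\sum_{i\ne j}a_{ij}^2\le\frac1{16}.$$

Now fix $\sigma$. Let $\nu_1,\dots,\nu_m$ be the eigenvalues of the symmetric matrix $(|a_{ij}|)$ with zero diagonal. Then $\sum\nu_i=0$ and $\sum\nu_i^2\le1/16$.

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. The mean of any monomial in $\epsilon$ lies between $0$ and the mean of the same monomial in $g$. Expanding the exponential and then diagonalising gives
$$\mathbb E_\epsilon\exp\Big(\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j\Big)\le\mathbb E\exp\Big(\sum_{i\ne j}|a_{ij}|g_ig_j\Big)=\prod_i(1-2\nu_i)^{-1/2}\le e^{\sum_i(\nu_i+2\nu_i^2)}\le e^{1/8}<2.$$
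The Gaussian series may be integrated term by term because it is dominated by $e^{\|g\|_2^2/4}$. We also used $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$.

Thus $\mathbb E[e^{T^1/V}\mid U]\le2$, and Markov's inequality gives the claim. ∎

### A.3 Proof of Lemma 3

Since $U_\eta$ has the law of $U$, identity (3) and Jensen's inequality give
$$\mathbb ET_\lambda^0=\mathbb EQ(U),\qquad\operatorname{var}T_\lambda^0\le\operatorname{var}Q(U).$$
Write $h_{ij}=h_{ij}(U)$ and $f=\psi*\varphi_\lambda$. Then $\mathbb E[h_{12}\mid X_1,Y_1]=f(X_1)-f(Y_1)$. Below, $\lesssim$ hides constants depending only on $M$, $\varphi$ and $C_0$. Note that $N\lesssim m-1$.

**Mean.** The function $\widehat\varphi$ is real and continuous, with $\widehat\varphi(0)=1$. It is thus at least $1/2$ on a ball of some radius $t>0$ around the origin, and it is at least $-\|\varphi\|_1$ everywhere. With $c=(\frac12+\|\varphi\|_1)t^{-2s}$, we get
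$$\widehat\varphi(\xi)\ge\tfrac12-c\|\xi\|_2^{2s}\qquad\text{for all }\xi.$$
By Plancherel's identity,
$$\mathbb EQ(U)=\int f\psi=\frac1{(2\pi)^d}\int\widehat\varphi(\lambda_1\xi_1,\dots,\lambda_d\xi_d)\,|\widehat\psi(\xi)|^2\,d\xi\ge\tfrac12\|\psi\|_2^2-cR^2\max_i\lambda_i^{2s}.$$

**Second moments.** For $a\ne b$, the points $U_a$ and $U_b$ are independent with densities at most $M$. Hence
$$\mathbb Ek_\lambda(U_a,U_b)^2\le M\|\varphi_\lambda\|_2^2=M\|\varphi\|_2^2N^2\delta_\lambda^2.$$
This gives $\mathbb EV_\lambda^2\lesssim\delta_\lambda^2$ and $\mathbb Eh_{12}^2\lesssim N^2\delta_\lambda^2$.

Each term $h_{ij}$ of $Q(U)$ shares both indices with $2$ terms and exactly one index with $4(m-2)$ terms. It is independent of the rest. Therefore
$$\operatorname{var}Q(U)=\frac{4(m-2)\operatorname{var}\big(f(X_1)-f(Y_1)\big)+2\operatorname{var}h_{12}}{m(m-1)}\lesssim\frac{\|f\|_2^2}N+\delta_\lambda^2,$$
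where we used $\operatorname{var}(f(X_1)-f(Y_1))\le2M\|f\|_2^2$. Finally, $\|f\|_2\le\|\varphi\|_1\|\psi\|_2$ by Young's inequality, and $1/N\le\delta_\lambda$ because $\lambda_1\cdots\lambda_d\le1$. ∎

### A.4 Proof of Theorem 4

Fix $\lambda\in\Lambda$. Let $x=\ln\big(96/(\alpha\beta w_\lambda)\big)\ge1$ and $A=384C_1/\beta$. Suppose that (1) holds and that
$$D:=\|\psi\|_2^2\ge A\Big(\sum_i\lambda_i^{2s}+x\delta_\lambda\Big). \tag{6}$$

If $T_\lambda^0>xV_\lambda$, then Lemma 2 gives $\gamma_\lambda\le2e^{-x}=\alpha\beta w_\lambda/48$. By Lemma 1,
$$\mathbb P(\Delta=0)\le\frac{3\beta}4+\mathbb P(T_\lambda^0\le xV_\lambda).$$

By Lemma 3 and (6), the mean $\mu=\mathbb ET_\lambda^0$ is at least $D/4$. On the event $T_\lambda^0\le xV_\lambda$ we have $(\mu-T_\lambda^0)+xV_\lambda\ge\mu$. Markov's inequality for the square, followed by Lemma 3 and (6), gives
$$\mathbb P(T_\lambda^0\le xV_\lambda)\le\frac{2\operatorname{var}T_\lambda^0+2x^2\,\mathbb EV_\lambda^2}{\mu^2}\le32C_1\,\frac{\delta_\lambda D+\delta_\lambda^2+x^2\delta_\lambda^2}{D^2}\le\frac{96C_1}A=\frac\beta4.$$

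So (6) implies $\mathbb P(\Delta=0)\le\beta$, and $\rho^2$ is at most the right side of (6). Since $\ln(1/(\alpha w_\lambda))\ge1$, we have $x\le(1+\ln(96/\beta))\ln(1/(\alpha w_\lambda))$. Minimising over $\lambda$ proves the theorem with $C_2=A(1+\ln(96/\beta))$. ∎

### A.5 Proof of Corollary 5

The weights sum to less than $1$, and the hypotheses on $B_1,B_2,B_3$ are (5) for these weights. Put $t=N/\ln\ln N$ and $\ell=\lceil\frac2{4s+d}\log_2t\rceil$, so that $1\le\ell\le L$. The corresponding bandwidth satisfies
$$\sum_i\lambda_i^{2s}\le d\,t^{-4s/(4s+d)},\qquad\delta_\lambda\le2^{d/2}\,t^{d/(4s+d)}/N.$$
Since $\ell\le1+2\log_2N$ and $\ln\ln N>1$, we also have $\ln(1/(\alpha w_\lambda))\le C(\alpha)\ln\ln N$. Both terms in Theorem 4 are thus at most a constant times $t^{-4s/(4s+d)}$. ∎

## Appendix B. Level and numbers of simulations

### B.1 Proof of Proposition 6

Under the null, replacing $U$ by $U_\sigma$, with $\sigma$ an independent uniform element of $\mathcal G$, leaves its law unchanged. The permutations $\sigma\sigma_b$, for $b\ge0$, are i.i.d. uniform. Hence the vectors $(T_\lambda^b)_\lambda$, for $b\ge0$, are exchangeable. So are the scores
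$$S^c=\min_{\lambda\in\Lambda}\frac{1+\#\{b\in J_1:T_\lambda^b\ge T_\lambda^c\}}{w_\lambda(B_1+1)},\qquad c\in\{0\}\cup J_2.$$

Suppose that the test rejects. Then $0<S^0\le\widehat u$, so $\widehat u$ is an accepted midpoint and $P_{\widehat u}\le\alpha$. Every $c\in J_2$ with $S^c\le S^0$ is flagged at $\widehat u$. Rejection therefore implies the event
$$\mathcal E=\big\{\#\{c\in\{0\}\cup J_2:\ S^c\le S^0\}\le\lfloor\alpha B_2\rfloor+1\big\}.$$
By exchangeability and fact (a) applied to the numbers $-S^c$, we get $\mathbb P(\mathcal E)\le(\lfloor\alpha B_2\rfloor+1)/(B_2+1)$. ∎

### B.2 Proof of Proposition 7

**Only finitely many bandwidths can reject.** The count in (4) is at least $1$ for $c=0$, while $\widehat uw_\lambda<\ell^{-2}$ for $\lambda=2^{-\ell}$. So only the fixed finite set $\Lambda_0=\{2^{-\ell}:\ell\ge1,\ \ell^2<B_1+1\}$ can cause a rejection. Take $n$ large enough that $\Lambda_0\subseteq\Lambda$.

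As in Appendix B.1, rejection implies the event $\mathcal E$, now with scores computed over $\Lambda_0$. This event depends only on the orderings of $(T_\lambda^b)_b$ for $\lambda\in\Lambda_0$. Its null probability is at most $\alpha+1/9<1/2$.

**The alternative.** Let $p$ be the standard normal density. For $n\ge3$, put $\omega=\ln n$ and
$$q(x)=p(x)\big(1+\omega^{-1}\sin\omega x\big).$$
Both densities are at most $1$, and $\|\psi'\|_2\le\|p\|_2+\|p'\|_2<1$. Thus (1) holds with $s=R=M=1$. Moreover $\|\psi\|_2$ has order $1/\ln n$.

We have $|\widehat\psi(\xi)|\le e^{-(|\xi|-\omega)^2/2}$, and $\widehat\varphi_\lambda(\xi)=e^{-\lambda^2\xi^2/4}$ for $\varphi(x)=\pi^{-1/2}e^{-x^2}$. For each fixed $\lambda$, the Plancherel formula of Appendix A.3 therefore gives, for some $c_\lambda>0$,
$$\mu_\lambda:=\mathbb ET_\lambda^0=O(e^{-c_\lambda\omega^2})=o(1/n).$$

**Comparison with the null.** Fix $\lambda\in\Lambda_0$. Let $\epsilon^b$ be the signs of the $b$-th draw, with $\epsilon^0=(1,\dots,1)$. In the reproducing kernel Hilbert space of $k_\lambda$, define
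$$W^b=n^{-1/2}\sum_{i=1}^n\epsilon_i^b\big(k_\lambda(X_i,\cdot)-k_\lambda(Y_i,\cdot)\big).$$
The difference $\|W^b\|^2-(n-1)T_\lambda^b$ does not depend on $b$. So the $T_\lambda^b$ are ordered like the norms $\|W^b\|$.

Couple each $Y_i$, independently, with some $Y_i'\sim p$ so that $\mathbb P(Y_i\ne Y_i')\le1/\omega$. Define $\widetilde W^b$ like $W^b$, with $Y_i'$ in place of $Y_i$. Then
$$\mathbb E\|W^b-\widetilde W^b\|^2\le4k_\lambda(0,0)/\omega+n\mu_\lambda\to0.$$

The central limit theorem holds for i.i.d. centred square-integrable elements of a separable Hilbert space (Ledoux and Talagrand, 1991, Chapter 10). Since $\mathbb E\epsilon_i^b\epsilon_i^{b'}=0$ for $b\ne b'$, the finite family $(\widetilde W^b)_b$ converges in law to i.i.d. centred Gaussian elements with nonzero covariance. Their norms have a continuous law, so they are almost surely distinct.

Consequently $(\|W^b\|)_b$ and $(\|\widetilde W^b\|)_b$ have the same strict ordering with probability tending to $1$. The second family is computed from null data. It follows that $\limsup_n\mathbb P(\Delta=1)<1/2$. For large $n$ the type II error exceeds $\beta$, and so $\rho\ge\|\psi\|_2$. ∎

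**Remark.** Take null data, the wild bootstrap, one fixed Gaussian bandwidth of weight $1$, $B_2=1$ and $2^{B_3}\ge B_1+1$. The bisection then ends within $1/(B_1+1)$ of the smallest $u$ for which (4) holds with $c=B_1+1$. So the test rejects whenever $T^{B_1+1}<T^b<T^0$ for some $b\in J_1$. Ties have vanishing probability by the argument above. By exchangeability, the probability of this event tends to $\frac12-\frac1{B_1+2}$, which exceeds $e^{-1}$ for $B_1\ge6$.
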